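# The Length of Arbitrary Norm Trust-Region Curves for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a point where the Jacobian of $F:\mathbb R^n\to\mathbb R^n$ is nonsingular, the solutions of the trust-region subproblem trace a curve from zero to the Newton step. We ask how long this curve can be when arbitrary norms are used for the residual and for the trust region. Length is measured in the trust-region norm, relative to the Newton step. The answer is governed by the 2-uniform convexity constant $\mu$ of the trust-region norm. If $\mu>0$, the length is $O(\sqrt{n\log(2n)/\mu})$ for every residual norm and every nonsingular Jacobian. For $n\ge3$ and $\mu\le1/26$ this order, logarithm included, is best possible. Conversely, once one Euclidean unknown is adjoined, the lengths are bounded over all residual norms only if $\mu>0$. For an $\ell_q$ trust region with fixed $1<q\le2$, the worst-case length has order $\sqrt n$. For every other $q$ and $n\ge3$, some residual norm makes it infinite. For the $\ell_1/\ell_\infty$ subproblem of Duff, Nocedal and Reid the worst-case length is exponential in $n$, even for banded Jacobians with condition number below 14.

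**Key Words:** trust region, Levenberg-Marquardt curve, arbitrary norms, uniform convexity, rectifiability, nonlinear systems.

## 1. Introduction

Trust-region methods for the nonlinear system

$$F(x)=0,\tag{1}$$

with $F:\mathbb R^n\to\mathbb R^n$ continuously differentiable, obtain trial steps at the current point $x$ from the subproblem

$$\text{minimize}\quad\|F(x)+F'(x)s\|_a\tag{2a}$$

$$\text{subject to}\quad\|s\|_b\le\delta.\tag{2b}$$

We call $a$ the residual norm and $b$ the trust-region norm. Throughout, $J=F'(x)$ is nonsingular and the Newton step $z=-J^{-1}F(x)$ is nonzero. As $\delta$ grows from $0$ to $\|z\|_b$, the solutions of (2) trace a curve from $0$ to $z$.

With two Euclidean norms this is the Levenberg-Marquardt curve (see Moré [12]). Its coordinates in a basis of right singular vectors of $J$ are monotone, so its length is at most $\sqrt n\,\|z\|_2$ however ill-conditioned $J$ may be. Powell's dogleg [14] replaces it by two segments.

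Duff, Nocedal and Reid [5] proposed $a=\ell_1$ and $b=\ell_\infty$, which makes (2) a linear program. El Hallabi and Tapia [6] then allowed any two norms. They proved global convergence, and showed that the limiting directions of the curve at the origin are steepest descent directions. Their analysis concerns the two ends of the curve. Our question is how far the curve can travel in between, and which of the two norms decides this.

We know of no earlier study of this question for a pair of arbitrary norms, but related curves have been examined. Bungert and Burger [4] prove bounded variation and Lipschitz properties of regularization paths that combine a Hilbert norm with a one-homogeneous functional. Gupta, Balakrishnan and Ramdas [9] show that the worst-case dimension dependence of the length of gradient flows of convex quadratics is $\sqrt n$. Following Torralba, Bolte and Pauwels [3] construct a smooth convex function whose Euclidean Tikhonov path has infinite length. Exponentially many breakpoints are known to occur in parametric linear programming (Murty [13]), for support vector machines (Gärtner, Jaggi and Maria [8]), and for the Lasso (Mairal and Yu [10]).

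Let $\Lambda(a,b)$ be the supremum, over $F(x)$ and $J$, of the $b$-length of the curve divided by $\|z\|_b$. If (2) has several solutions, we take the infimum of the length over all choices. Let $\mu(b)\in[0,1]$ be the largest number $\mu$ for which

$$\|u+v\|_b^2+\|u-v\|_b^2\ge2\|u\|_b^2+2\mu\|v\|_b^2\qquad\forall\,u,v\in\mathbb R^n.\tag{3}$$

The norm is called 2-uniformly convex if $\mu(b)>0$; see Ball, Carlen and Lieb [1]. Our main result is that, for $n\ge3$, $0<\mu\le1/26$ and every residual norm $a$,

$$c\sqrt{\frac{n\log n}{\mu}}\ \le\ \sup_{b:\ \mu(b)\ge\mu}\Lambda(a,b)\ \le\ C\sqrt{\frac{n\log n}{\mu}}.\tag{4}$$

Here and below, $c$ and $C$ denote positive absolute constants whose values may change.

Section 2 contains the optimality conditions and two basic estimates. In Section 3 we prove the upper bound in (4), and show that the logarithm disappears for $b=\ell_q$ with $1<q\le2$. Section 4 shows that both upper bounds have the right order. In Section 5 we prove a converse: after one Euclidean unknown is adjoined, 2-uniform convexity is necessary for a bound that is independent of the residual norm. There we also construct curves of infinite length for all the remaining $\ell_q$ trust regions in dimension $n\ge3$. Section 6 treats the Duff-Nocedal-Reid subproblem, and Section 7 collects some concluding remarks.

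## 2. The Trust-Region Curve and Optimality Conditions

Put $N(v)=\|Jv\|_a$. This is a norm, and the objective in (2a) equals $N(z-s)$. Let $S(\delta)$ be the solution set of (2).

**Definition 2.1.** A *trust-region curve* is a map $\delta\mapsto s(\delta)\in S(\delta)$ on $[0,\|z\|_b]$. Its length is the supremum of $\sum_l\|s(\delta_l)-s(\delta_{l-1})\|_b$ over all partitions. We write $L$ for the infimum of the lengths of these curves, and $\Lambda(a,b)=\sup L/\|z\|_b$, the supremum being over all $F(x)\ne0$ and all nonsingular $J$.

Clearly $\Lambda(a,b)\ge1$. Every choice of $F(x)$ and $J$ is realized by an affine system.

It is convenient to replace the radius by a multiplier. Fix $q>1$, put $\Phi(s)=\|s\|_b^q/q$, and for $\lambda>0$ consider

$$W(\lambda)=\min_s\ \{\Phi(s)+\lambda N(z-s)\}.\tag{5}$$

**Lemma 2.1.** *All solutions of (5) have the same $b$-norm $\delta(\lambda)$, and they form the set $S(\delta(\lambda))$. The function $\delta(\lambda)$ is continuous and nondecreasing, with limits $0$ and $\|z\|_b$ at $0$ and $\infty$. If $b$ is strictly convex, the solution is unique and depends continuously on $\lambda$.*

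*Proof.* If two solutions had different norms, their midpoint would be strictly better. The same holds for any two distinct solutions when $b$ is strictly convex. A solution of (5) lies in $S(\delta(\lambda))$, and every point of $S(\delta(\lambda))$ does at least as well in both terms of (5). Monotonicity follows by comparing the solutions for two values of $\lambda$. Continuity follows from uniqueness and compactness. The limits follow from $W(\lambda)\le\min\{\lambda N(z),\Phi(z)\}$. □

For the rest of this section let $b$ be strictly convex, and let $s_\lambda$ solve (5). By Lemma 2.1, $L$ is the length of $\lambda\mapsto s_\lambda$ on $(0,\infty)$. Put $r_\lambda=z-s_\lambda$ and $\nu(\lambda)=N(r_\lambda)$. The optimality conditions provide $g_\lambda\in\partial\Phi(s_\lambda)$ such that

$$|g_\lambda^Tv|\le\lambda N(v)\quad\forall\,v,\qquad g_\lambda^Tr_\lambda=\lambda\nu(\lambda).\tag{6}$$

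Define

$$D(\lambda,\lambda')=(g_\lambda-g_{\lambda'})^T(s_\lambda-s_{\lambda'})\ge0,$$

and, for integers $i$ and $j$,

$$P_{ij}=g_{2^i}^Tr_{2^j},\qquad\rho_j=P_{jj}=2^j\nu(2^j).$$

The matrix $P$ has rank at most $n$. This is the only way in which the dimension enters our upper bounds.

**Lemma 2.2.** *We have*

$$|P_{ij}|\le2^{i-j}\rho_j,\qquad\sum_{j\in\mathbb Z}\rho_j\le2\Phi(z).\tag{7}$$

*Moreover, every partition $\{\lambda_l\}$ of $[2^j,2^{j+1}]$ satisfies*

$$\sum_l\sqrt{D(\lambda_{l-1},\lambda_l)}\le\sqrt{\rho_j}.\tag{8}$$

*Proof.* The first inequality in (7) is immediate from (6). Inserting $s_{2^j}$ in the problem for $\lambda=2^{j-1}$ gives $W(2^{j-1})\le W(2^j)-\rho_j/2$. Summing over $j$ gives the second.

We now subtract optimality conditions in the standard way (compare [4]). Since $s_\lambda-s_{\lambda'}=r_{\lambda'}-r_\lambda$, (6) yields

$$D(\lambda,\lambda')=g_\lambda^Tr_{\lambda'}+g_{\lambda'}^Tr_\lambda-\lambda\nu(\lambda)-\lambda'\nu(\lambda')\le(\lambda'-\lambda)\,(\nu(\lambda)-\nu(\lambda')).\tag{9}$$

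Thus $\nu$ is nonincreasing, and (8) follows from the Cauchy-Schwarz inequality. □

## 3. Upper Bounds on the Length

**Theorem 3.1.** *If $\mu(b)>0$, then for every residual norm $a$,*

$$\Lambda(a,b)\le C\sqrt{n\log(2n)/\mu(b)}.$$

**Theorem 3.2.** *If $1<q\le2$, then for every residual norm $a$,*

$$\Lambda(a,\ell_q)\le C\sqrt n/(q-1).$$

In view of (8), the task is to bound $\sum\sqrt{\rho_j}$. We use the following inequality of Fan and Hoffman [7].

**Lemma 3.1.** *Let $Q$ be a finite square matrix of rank at most $n$, and let $w_j>0$ satisfy $w_j\ge\sum_i|Q_{ij}|$. Then $\sum_jQ_{jj}/w_j\le n$.*

*Proof.* The matrix $(Q_{ij}/w_j)$ has $\ell_1$ operator norm at most one and has at most $n$ nonzero eigenvalues. Hence its trace is at most $n$. □

We apply the lemma to $Q_{ij}=2^{\theta(j-i)}P_{ij}$, where $0<\theta<1$. This matrix has the same rank and diagonal as $P$. We restrict it to a finite set of indices with $\rho_j>0$, and then let that set exhaust all such indices. In both proofs we scale $F(x)$ so that $\|z\|_b=1$.

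*Proof of Theorem 3.1.* Take $\Phi=\frac12\|\cdot\|_b^2$ and write $\mu=\mu(b)$. By (3), the function $t\mapsto\Phi(s+tv)-\frac\mu2t^2\|v\|_b^2$ is midpoint convex, hence convex. Therefore $D(\lambda,\lambda')\ge\mu\|s_\lambda-s_{\lambda'}\|_b^2$, and Lemma 2.2 gives

$$L\le\mu^{-1/2}\sum_j\sqrt{\rho_j},\qquad\sum_j\rho_j\le1.\tag{10}$$

The dual norm of $g_\lambda$ is $\|s_\lambda\|_b\le1$, and $\|r_\lambda\|_b\le2$. Thus

$$|P_{ij}|\le\min\{2,\ 2^{i-j}\rho_j\}.$$

Let $0<\epsilon\le1/2$ and $\theta=1-\epsilon$. The $j$th absolute column sum of $Q$ is at most

$$\sum_{k\in\mathbb Z}2^{-(1-\epsilon)k}\min\{2,\ 2^k\rho_j\}\le\frac C\epsilon\,\rho_j^{1-\epsilon}.$$

To see this, split the sum at the last $k$ with $2^k\rho_j\le2$ and add the two geometric series. Lemma 3.1 now gives

$$\sum_j\rho_j^{\,\epsilon}\le Cn/\epsilon.$$

Put $t=\epsilon/n$. If $\rho_j\le t$, then $\sqrt{\rho_j}\le t^{1/2-\epsilon}\rho_j^{\,\epsilon}$. Otherwise $\sqrt{\rho_j}\le\rho_j/\sqrt t$. Consequently

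$$\sum_j\sqrt{\rho_j}\le(Ct^{-\epsilon}+1)\sqrt{n/\epsilon}.$$

For $\epsilon=1/(2+\log n)$, the factor $t^{-\epsilon}=n^\epsilon\epsilon^{-\epsilon}$ is bounded by an absolute constant. The theorem follows from (10). □

For $\ell_q$ we remove the logarithm by showing that, on average, $P_{ij}$ grows only polynomially in $i-j$.

*Proof of Theorem 3.2.* Take $\Phi=\|\cdot\|_q^q/q$. Write $\langle u\rangle^p=|u|^p\operatorname{sign}u$, and let $V(s)=(\langle s_i\rangle^{q/2})_i$ be the Mazur map [11]. For real $u$ and $v$,

$$(q-1)\big(\langle u\rangle^{q/2}-\langle v\rangle^{q/2}\big)^2\le(u-v)\big(\langle u\rangle^{q-1}-\langle v\rangle^{q-1}\big)\le2\big(\langle u\rangle^{q/2}-\langle v\rangle^{q/2}\big)^2.$$

The left inequality follows from Cauchy-Schwarz applied to $\int_v^u|t|^{q/2-1}dt$, together with $q\le2$. For the right one, use

$$2|uv|^{q/2}\le|u|^{q-1}|v|+|u||v|^{q-1}\le|u|^q+|v|^q,$$

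taking the lower bound when $uv\ge0$ and the upper bound when $uv<0$. Summing over coordinates gives

$$(q-1)\|V(s_\lambda)-V(s_{\lambda'})\|_2^2\le D(\lambda,\lambda')\le2\|V(s_\lambda)-V(s_{\lambda'})\|_2^2.\tag{11}$$

By Hölder's inequality, the derivative of $V^{-1}$ has norm at most $2/q$ from $\ell_2$ to $\ell_q$ at each point of the Euclidean unit ball. So (8) and (11) yield

$$L\le2(q-1)^{-1/2}\sum_j\sqrt{\rho_j}.\tag{12}$$

Let $i=j+k$ with $k\ge1$. By (8), (11) and the triangle inequality,

$$D(2^i,2^j)\le\frac2{q-1}\Big(\sum_{l=j}^{i-1}\sqrt{\rho_l}\Big)^2\le\frac{2k}{q-1}\sum_{l=j}^{i-1}\rho_l.$$

The identity in (9) reads $P_{ij}=D(2^i,2^j)+\rho_i+\rho_j-P_{ji}$, and $|P_{ji}|\le\rho_i$ by (7). Hence

$$\sum_j|P_{j+k,j}|\le\Big(3+\frac{2k^2}{q-1}\Big)\sum_j\rho_j.$$

For $k\ge0$, (7) also gives $\sum_j|P_{j-k,j}|\le2^{-k}\sum_j\rho_j$.

Take $\theta=1/2$, and let $w_j$ be the absolute column sums of $Q$. The last two estimates and $\sum\rho_j\le2$ show that $\sum_jw_j\le C/(q-1)$. By Lemma 3.1,

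$$\Big(\sum_j\sqrt{\rho_j}\Big)^2\le\Big(\sum_j\frac{\rho_j}{w_j}\Big)\Big(\sum_jw_j\Big)\le\frac{Cn}{q-1}.$$

Together with (12), this proves the theorem. □

## 4. Sharpness of the Upper Bounds

**Theorem 4.1.** *Let $n\ge3$ and $0<\mu\le1/26$. There is a norm $b$ on $\mathbb R^n$ with $\mu(b)\ge\mu$ such that, for every residual norm $a$,*

$$\Lambda(a,b)\ge c\sqrt{n\log n/\mu}.$$

**Theorem 4.2.** *If $1<q\le2$, then $\Lambda(a,\ell_q)\ge\sqrt{n/2}$ for every residual norm $a$.*

Both proofs use widely separated scales in $J$, as do the quadratic examples of [9]. Such a Jacobian makes the subproblem solve the equations one at a time, whatever the residual norm.

Fix a strictly convex norm $b$, a vector $z\ne0$, and a basis $\varphi_1,\dots,\varphi_n$ of linear functionals. We call $\bar s$ a *stage point* if, for some $k$, it is the unique solution of

$$\text{minimize }|\varphi_k(s-z)|\quad\text{subject to}\quad\varphi_i(s-z)=0\ \ (i<k),\quad\|s\|_b\le\|\bar s\|_b.\tag{13}$$

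A stage point has norm at most $\|z\|_b$, since otherwise $z$ would solve (13).

**Lemma 4.1.** *If $\bar s_0,\dots,\bar s_M$ are stage points with nondecreasing norms, then for every norm $a$,*

$$\Lambda(a,b)\ge\sum_l\|\bar s_l-\bar s_{l-1}\|_b\,/\,\|z\|_b.$$

*Proof.* Choose a basis $v_1,\dots,v_n$ such that $\|v_k\|_a=1$ and $\|v_k+v\|_a\ge1$ for all $v$ in the span of $v_1,\dots,v_{k-1}$. Such a basis is obtained by successively subtracting best approximations and normalizing. Put

$$Js=\sum_i\epsilon^i\varphi_i(s)v_i,\qquad F(x)=-Jz.$$

Let $\bar s$ be a stage point with index $k$, and let $s^\epsilon\in S(\|\bar s\|_b)$. Compare the model values at $s^\epsilon$ and $\bar s$ and divide by $\epsilon^k$. This gives

$$|\varphi_k(s^\epsilon-z)|\le\Big\|\sum_{i\le k}\epsilon^{i-k}\varphi_i(s^\epsilon-z)v_i\Big\|_a\le|\varphi_k(\bar s-z)|+O(\epsilon).$$

The middle term is bounded, so $\varphi_i(s^\epsilon-z)\to0$ for $i<k$ as $\epsilon\downarrow0$. Every accumulation point of $s^\epsilon$ therefore solves (13), and so $s^\epsilon\to\bar s$. Apply this to each $\bar s_l$. □

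The norm for Theorem 4.1 is built from tangents to a logarithmic barrier. Each of $n-2$ unknowns climbs the barrier in turn, while one further unknown oscillates.

*Proof of Theorem 4.1.* Let $d=n-2$, write $s=(t,y_1,\dots,y_d,w)$, and put

$$|s|^2=t^2+\frac1d\sum_jy_j^2+w^2.$$

For an integer $m$, set

$$T=1+\tfrac12\log d,\qquad\epsilon=\frac1{8dT},\qquad h=\frac Tm,\qquad\gamma=\frac{h\sqrt\epsilon}5,\qquad\kappa=\sqrt{1/\mu-1}\ge5.$$

Take $m$ so large that $h\le1$ and $\kappa\gamma<1$. The numbers $\tau_k=1+kh$, $0\le k\le m$, satisfy

$$\epsilon\tau_k\le\frac1{4d},\qquad\epsilon e^{\tau_k}\sqrt d\le1.\tag{14}$$

For $1\le i\le d$ and $0\le k\le m$ define the linear functionals

$$f_{ik}(s)=t+\frac1d\sum_{j\le i}y_j+\epsilon\big[\tau_kt-e^{\tau_k}(t-y_i)\big]-(-1)^k\gamma w,$$

and let

$$M(s)=\max\Big\{\kappa|w|,\ \max_{i,k}|f_{ik}(s)|\Big\},\qquad\|s\|_b^2=|s|^2+M(s)^2.$$

By (14), $|f_{ik}(s)|\le5|s|$, so $\|s\|_b^2\le(1+\kappa^2)|s|^2=|s|^2/\mu$. The parallelogram law for $|\cdot|$ and the convexity of $M^2$ now give $\mu(b)\ge\mu$.

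Take $z=(1,1,\dots,1,0)$, for which $\|z\|_b<4$. As the functionals $\varphi_i$ take the coordinates, in the order listed.

Fix $i$ and $l$, and consider the point with

$$t=1,\qquad y_j=1\ \ (j<i),\qquad y_i=1-e^{-\tau_l},\qquad y_j=0\ \ (j>i),\qquad w=0.$$

By (14), all the functionals are nonnegative at this point, and the value $A$ of $f_{il}$ lies in $[1,3]$. We claim that $f_{il}$ exceeds every other $f_{i'k}$ there by at least $\epsilon h^2/3$. There are three cases.

*Case i).* If $i'=i$, the difference is $\epsilon(e^u-1-u)$ with $u=\tau_k-\tau_l$. Since $|u|\ge h$, this is at least $\epsilon h^2/3$.

*Case ii).* If $i'<i$, the difference is at least $(1-e^{-1})/d-1/(4d)\ge\epsilon$.

*Case iii).* If $i'>i$, the difference is $\epsilon(\tau_l-1)+\epsilon(e^{\tau_k}-\tau_k)\ge\epsilon$.

Now change the last coordinate to

$$w=(-1)^l\gamma A',\qquad A'=A/(1+\gamma^2)\ge1/2,$$

and call the resulting point $\bar s_{il}$. Then $f_{il}(\bar s_{il})=A'$. Each functional has changed by at most $3\gamma^2$, and $6\gamma^2<\epsilon h^2/3$. Also $\kappa|w|<A'$. It follows that $M=f_{il}$ in a neighborhood of $\bar s_{il}$.

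Consider the gradient $g$ of $\frac12\|\cdot\|_b^2$ at $\bar s_{il}$. Its $w$-component is $w-(-1)^l\gamma A'=0$. Its $y_j$-components vanish for $j>i$, and its $y_i$-component is positive. Let $s\ne\bar s_{il}$ have the same coordinates $t,y_1,\dots,y_{i-1}$ and no larger norm. Strict convexity gives $g^T(s-\bar s_{il})<0$, so $s$ has a smaller $y_i$. Thus $\bar s_{il}$ is a stage point.

The same observation shows that the norms of the $\bar s_{il}$ increase in the lexicographic order of $(i,l)$. Since $w$ alternates in sign,

$$\|\bar s_{il}-\bar s_{i,l-1}\|_b\ge\kappa\gamma.$$

Lemma 4.1 therefore gives

$$\Lambda(a,b)\ge\frac{dm\,\kappa\gamma}4=\frac{\kappa\sqrt{dT}}{20\sqrt8}\ge c\sqrt{\frac{n\log n}\mu}.\qquad\square$$

**Remark.** For $\mu=1/26$ this norm is within a factor $\sqrt{26}$ of a Euclidean norm in every dimension. So the logarithm cannot be removed by assuming, in addition, a bounded distance from Euclidean space.

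*Proof of Theorem 4.2.* Let $u_1,\dots,u_n$ be an orthonormal basis whose entries have modulus at most $\sqrt{2/n}$. The rows of the matrix $n^{-1/2}(\cos+\sin)(2\pi jk/n)$ will do.

Put $\bar s_0=0$. For $k=1,\dots,n$, choose $\sigma_k=\pm1$ with $|\sigma_k-u_k^T\bar s_{k-1}|\ge1$. Then let $\bar s_k$ be the point of least $\ell_q$ norm satisfying $u_i^Ts=\sigma_i$ for all $i\le k$. These are stage points with nondecreasing norms, for $z=\bar s_n$ and $\varphi_i(s)=u_i^Ts$.

We have $\|z\|_q\le n^{1/q-1/2}\|z\|_2=n^{1/q}$. With $q'=q/(q-1)$,

$$\|\bar s_k-\bar s_{k-1}\|_q\ge1/\|u_k\|_{q'}\ge(n/2)^{1/q-1/2}.$$

Lemma 4.1 gives $\Lambda(a,\ell_q)\ge2^{1/2-1/q}\sqrt n\ge\sqrt{n/2}$. □

## 5. Necessity of Uniform Convexity

Theorem 4.1 concerns one specially designed norm. We now obtain a lower bound for every norm. For a norm $b$ on $\mathbb R^n$, let $b^+$ be the norm $(\|s\|_b^2+t^2)^{1/2}$ on $\mathbb R^{n+1}$. By (3), $\mu(b^+)=\mu(b)$.

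**Theorem 5.1.** *For every norm $b$ on $\mathbb R^n$,*

$$\frac c{\sqrt{\mu(b)}}\le\sup_a\Lambda(a,b^+)\le C\sqrt{\frac{n\log(2n)}{\mu(b)}},$$

*where $a$ ranges over the norms on $\mathbb R^{n+1}$ and $1/0=\infty$. In particular, the supremum is finite if and only if $b$ is 2-uniformly convex.*

For $\ell_q$ no additional unknown is needed, and a single subproblem suffices.

**Theorem 5.2.** *Let $n\ge3$, and let $q=1$ or $2<q\le\infty$. There are a residual norm and a vector $F(x)$ such that, with $J=I$ and $b=\ell_q$, every trust-region curve has infinite length.*

Both theorems are proved by lifting a planar curve along which the residual turns. We first describe that curve.

Let $|\cdot|_0$ be either the $\ell_q$ norm on $\mathbb R^2$ with $q\ne2$, or the norm $(y_1^2+4y_2^2)^{1/2}$. Put $z_0=(2,1)$, and let $y(\lambda)$ minimize

$$\tfrac12|y|_0^2+\lambda\|z_0-y\|_2.$$

By Lemma 2.1, $y(\lambda)$ is the Euclidean projection of $z_0$ on a ball of $|\cdot|_0$. It is therefore unique and continuous.

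Fix $\lambda_+>0$ so small that $|y|_0^2\le6\lambda_+$ implies $\|y\|_2\le1$. For $0<\lambda\le\lambda_+$, comparison with $y=0$ gives $\|y(\lambda)\|_2\le1$. Write

$$z_0-y(\lambda)=R(\lambda)p(\lambda),\qquad\|p(\lambda)\|_2=1.$$

Then $1\le R(\lambda)\le4$, and $p(\lambda)$ makes an angle less than $\pi/6$ with $z_0$. Moreover, $\lambda p(\lambda)$ is a subgradient of $\frac12|\cdot|_0^2$ at $y(\lambda)$, and in particular $y(\lambda)\ne0$.

For each of our norms, the gradient at $z_0$ is not parallel to $z_0$. Hence $p(\lambda)$ is never parallel to $z_0$, although it tends to $z_0/\|z_0\|_2$ as $\lambda\downarrow0$. We can thus fix $\lambda_-\in(0,\lambda_+)$ such that $p(\lambda_-)$ and $p(\lambda_+)$ make an angle $\Theta\in(0,\pi/3)$.

Given an increasing sequence of angles $\vartheta_j\in[0,\Theta]$, let $\lambda_j\in[\lambda_-,\lambda_+]$ be the first value at which $p$ has turned through $\vartheta_j$ from $p(\lambda_-)$ toward $p(\lambda_+)$. The $\lambda_j$ increase. We write $y^j$, $R_j$, $p_j$ for the values of $y$, $R$, $p$ at $\lambda_j$.

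**Lemma 5.1.** *Let $b$ be a norm on $\mathbb R^k$. Let $\Pi:\mathbb R^k\to\mathbb R^2$, $\zeta:\mathbb R^k\to\mathbb R$ and $E:\mathbb R^3\to\mathbb R^k$ be linear maps such that $(\Pi,\zeta)\circ E$ is the identity and $|\Pi s|_0\le\|s\|_b$ for all $s$. Let $0<\alpha\le1$ and $H>0$. Suppose that a sequence of at least two nonzero numbers $\omega_j$ of alternating sign, and numbers $\eta_j\in[0,\lambda_+]$, satisfy*

$$|\omega_j|\le H,\qquad|\omega_i-\omega_j|\le H|\vartheta_i-\vartheta_j|^\alpha,\tag{15a}$$

$$\|E(y^j,-R_j\omega_j)\|_b^2\le|y^j|_0^2+\eta_j,\tag{15b}$$

$$6H(\eta_j/\lambda_-)^{\alpha/2}\le|\omega_j|.\tag{15c}$$

*Then there is a residual norm for which, with $J=I$ and $z=E(z_0,0)$, the total variation of $\zeta$ along every trust-region curve is at least $\frac12\sum_j|\omega_j|$.*

*Proof.* Let $K\subset\mathbb R^2\times\mathbb R$ be the closed convex hull of the points $\pm(p_i,\omega_i)$ and the cylinder $\{\|r\|_2\le1/2,\ |w|\le H\}$. It is the unit ball of a norm $N_K$. For every $j$ and every $(r,w)\in K$,

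$$\|r\|_2\le1,\qquad|w-\omega_j|\le3H(1-p_j^Tr)^{\alpha/2}.\tag{16}$$

Indeed, (16) defines a closed convex set, so it suffices to check the generators. For $(p_i,\omega_i)$, use (15a) and the inequality $1-\cos\vartheta\ge\vartheta^2/3$ for $|\vartheta|\le\pi/2$. For the other generators, $1-p_j^Tr\ge1/2$ and $|w-\omega_j|\le2H$.

Take as residual norm

$$N(v)=N_K(\Pi v,\zeta v)+\|v-E(\Pi v,\zeta v)\|_2.$$

Let $s$ be any solution of (5) with $\Phi=\frac12\|\cdot\|_b^2$ and $\lambda=\lambda_j$. Put

$$r=z_0-\Pi s,\qquad w=-\zeta s,\qquad\nu=N_K(r,w),\qquad W_j=\tfrac12|y^j|_0^2+\lambda_jR_j.$$

The point $\hat s=E(y^j,-R_j\omega_j)$ satisfies $N(z-\hat s)\le R_j$. Comparing $s$ with $\hat s$ and using (15b), we obtain

$$\tfrac12|\Pi s|_0^2+\lambda_j\nu\le W_j+\eta_j/2.\tag{17}$$

Since $W_j\le\sqrt5\,\lambda_+$, this gives $|\Pi s|_0^2\le6\lambda_+$. Hence $\nu\ge\|r\|_2\ge\sqrt5-1>1$.

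The subgradient inequality at $y^j$ says that $\frac12|\Pi s|_0^2\ge W_j-\lambda_jp_j^Tr$. With (17), it yields $\nu-p_j^Tr\le\eta_j/\lambda_-$. Applying (16) to $(r,w)/\nu$ and using (15c), we find

$$|w/\nu-\omega_j|\le|\omega_j|/2.$$

Thus $-\zeta s$ has the sign of $\omega_j$ and modulus at least $|\omega_j|/2$. By Lemma 2.1 this holds for every $s\in S(\delta(\lambda_j))$, and the radii $\delta(\lambda_j)$ are nondecreasing. The lemma follows. □

*Proof of Theorem 5.1.* The upper bound is Theorem 3.1. Since $\Lambda\ge1$, it suffices for the lower bound to prove $\sup_a\Lambda(a,b^+)\ge c/\sqrt\mu$ whenever $\mu(b)<\mu\le\mu_0$. Here $\mu_0\le1/16$ is a small absolute constant. We omit the subscript $b$.

We first find a nearly flat segment tangent to the unit sphere. There are $u$ and $e$ with

$$\|u+e\|^2+\|u-e\|^2<2\|u\|^2+2\mu\|e\|^2.$$

The left side is at least $2\max\{\|u\|^2,\|e\|^2\}$. So we may assume $\|u\|=1$, and then $0<\|e\|^2\le16/15$.

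Let $\psi$ be a functional of norm one with $\psi(u)=1$, and put $\beta=\psi(e)$. The numbers $D_\pm=\|u\pm e\|^2-(1\pm\beta)^2$ are nonnegative, and

$$2\beta^2+D_++D_-<2\mu\|e\|^2.$$

Hence $|\beta|\le\|e\|/4\le1/2$, and

$$\Big\|u\pm\frac{e-\beta u}{1\pm\beta}\Big\|^2\le1+8\mu\|e\|^2.$$

Put $v=\frac23(e-\beta u)$ and $\epsilon=\|v\|$. Then $\psi(v)=0$ and $\|e\|/2\le\epsilon\le1$. By convexity,

$$\|u+\tau v\|^2\le1+32\mu\epsilon^2\qquad\text{for }|\tau|\le1.\tag{18}$$

For every $\tau$ we have $\|v-\tau u\|\ge\max\{|\tau|,\epsilon-|\tau|\}\ge\epsilon/2$. So there is a functional $\zeta$ of norm at most $2/\epsilon$ with $\zeta(u)=0$ and $\zeta(v)=1$. We extend it to $\mathbb R^{n+1}$ by $\zeta(s,t)=\zeta(s)$.

We apply Lemma 5.1 to $b^+$, with

$$|y|_0^2=y_1^2+4y_2^2,\qquad\Pi(s,t)=(\psi(s),t/2),\qquad E(y,w)=(y_1u+wv,\ 2y_2).$$

For this planar norm, $0<y_1(\lambda)=\lambda p_1(\lambda)\le1$, where the subscript denotes the first coordinate. Let $\omega$ be one quarter of the minimum of $y_1$ on $[\lambda_-,\lambda_+]$. The numbers $\omega$, $\lambda_\pm$ and $\Theta$ are absolute constants. Set

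$$\eta_j=32\mu\epsilon^2,\qquad h=12\sqrt{32\mu\epsilon^2/\lambda_-},\qquad\alpha=1,\qquad H=2\omega/h,$$

$$\vartheta_j=jh,\qquad\omega_j=(-1)^j\omega\qquad(0\le j\le\Theta/h).$$

If $\mu_0$ is small enough, then $\eta_j\le\lambda_+$ and $h\le\Theta$. Conditions (15a) and (15c) hold by construction. Condition (15b) follows from (18), because $R_j\omega\le y_1^j\le1$.

Lemma 5.1 and the bound on the norm of $\zeta$ give

$$L\ge\frac\epsilon2\cdot\frac{\omega\Theta}{2h}\ge\frac c{\sqrt\mu}.$$

The Newton step has norm $\sqrt8$, and the proof is complete. □

*Proof of Theorem 5.2.* Let $|\cdot|_0$ be the planar $\ell_q$ norm. For $q>2$, take

$$\Pi s=(s_1,s_2),\qquad\zeta s=s_3,\qquad E(y,w)=(y_1,y_2,w,0,\dots,0).$$

For $q=1$, take

$$\Pi s=(s_1+s_3,s_2),\qquad\zeta s=s_1-s_3,\qquad E(y,w)=\Big(\frac{y_1+w}2,\ y_2,\ \frac{y_1-w}2,\ 0,\dots,0\Big).$$

In the latter case $\|E(y,w)\|_1=\max\{|y_1|,|w|\}+|y_2|$, and $y(\lambda)$ is a positive multiple of $(1,0)$.

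In all cases $y(\lambda)$ stays away from zero on $[\lambda_-,\lambda_+]$. Hence there is a constant $B$, depending on $q$, such that for these $\lambda$ and all sufficiently small $|w|$,

$$\|E(y(\lambda),w)\|_q^2\le|y(\lambda)|_0^2+B|w|^\gamma.$$

Here $\gamma=q$ if $2<q<\infty$. For $q=1$ and $q=\infty$ the last term is not needed, and we take $\gamma=3$.

Choose $\alpha\in(2/\gamma,1)$. As in [3], we use oscillations of harmonic size. For $j\ge j_0$ put

$$\omega_j=\frac{(-1)^j}j,\qquad\vartheta_j=\sum_{i=j_0}^{j-1}i^{-1/\alpha},\qquad\eta_j=B(4/j)^\gamma,\qquad H=2.$$

For $i<j$ we have $|\omega_i-\omega_j|\le2/i\le2(\vartheta_j-\vartheta_i)^\alpha$, which gives (15a). Since $1/\alpha>1$ and $\gamma\alpha/2>1$, all the remaining hypotheses of Lemma 5.1 hold when $j_0$ is large. The series $\sum|\omega_j|$ diverges, so every trust-region curve has infinite length. □

## 6. The Duff-Nocedal-Reid Subproblem

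The residual norms of Section 5 were constructed for the purpose, and the Jacobians of Section 4 are very ill-conditioned. For the pair of norms used in [5], long curves occur with sparse, well-conditioned Jacobians.

**Theorem 6.1.** *Let $n\ge6$ and $m=\lfloor n/3\rfloor$. Then*

$$2^m/12\le\Lambda(\ell_1,\ell_\infty)\le2\cdot16^n.$$

*The lower bound holds for a subproblem whose Jacobian is block bidiagonal with blocks of order at most three and satisfies $\|J\|_\infty\|J^{-1}\|_\infty<14$.*

The construction makes the solution iterate the tent map. Iterated tent maps with weights $4^{-k}$ come from Yarotsky [15]. The perturbation argument behind (20) below is adapted from Beach, Hildebrand and Huchette [2].

*Proof.* We may assume $n=3m$, since further unknowns can be given the equations $s_i=0$. Write $s=(u_k,v_k,w_k)_{k=1}^m$, and put

$$y_0=1,\qquad y_k=\frac{u_k+v_k}2-2,\qquad\xi_k=\frac{u_k-v_k}4.$$

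Thus $u_k=y_k+2+2\xi_k$ and $v_k=y_k+2-2\xi_k$. Let the $k$th block of $F(x)+Js$ consist of

$$2(\xi_k-y_{k-1}),\qquad6-w_k-y_k,\qquad6-w_k+(1-4^{-k})y_k.\tag{19}$$

Then $\|J\|_\infty\le3$. If $\|Js\|_\infty\le1$, the linear parts of $y_k$, $w_k$ and $\xi_k$ are bounded in modulus by $8/7$, $1$ and $23/14$, respectively. Hence $\|J^{-1}\|_\infty\le31/7$, which gives the bound on the condition number. The Newton step has $y_k=0$ and $w_k=6$ for $k\ge1$, and $\xi_k=y_{k-1}$. So $\|z\|_\infty=6$.

Let $\delta=2+\theta$ with $1\le\theta\le2$. Define $\bar y_0=1$ and $\bar y_k=\theta-2|\bar y_{k-1}|$, so that $|\bar y_k|\le\theta$. Let $\bar s$ be the step with

$$y_k=\bar y_k,\qquad\xi_k=\bar y_{k-1},\qquad w_k=\delta.$$

It is feasible, because $\max\{u_k,v_k\}=\delta$ and $\min\{u_k,v_k\}\ge\delta-4\theta\ge-\delta$. At $\bar s$ the first entry of (19) vanishes and the other two are nonnegative.

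We show that $S(\delta)=\{\bar s\}$. Let $s$ be feasible, and put $\sigma_k=\theta-2|y_{k-1}|-y_k$. Feasibility gives $y_k+2|\xi_k|\le\theta$, and therefore

$$|\sigma_k|-\sigma_k\le4|\xi_k-y_{k-1}|.$$

From $y_k-\bar y_k=-\sigma_k-2(|y_{k-1}|-|\bar y_{k-1}|)$ we obtain by induction

$$y_k-\bar y_k\le-\sigma_k+\sum_{j<k}2^{k-j}|\sigma_j|.$$

It follows that

$$\sum_k4^{-k}(y_k-\bar y_k)\le\sum_j4^{-j}\big[-\sigma_j+(1-2^{j-m})|\sigma_j|\big]\le\sum_j\big[\,|\xi_j-y_{j-1}|-4^{-m}|\sigma_j|\,\big].\tag{20}$$

The moduli of the last two entries of (19) add up to at least $2(6-w_k)-4^{-k}y_k$, with equality at $\bar s$. By (20), the model value at $s$ exceeds that at $\bar s$ by at least

$$\sum_k\big[\,|\xi_k-y_{k-1}|+2(\delta-w_k)+4^{-m}|\sigma_k|\,\big].$$

This is positive unless $s=\bar s$.

Now $\bar y_m=\theta\,T^m(1/\theta)$, where $T^m$ is the $m$th iterate of $T(t)=1-2|t|$. The function $T^m$ takes the values $-1$ and $1$ alternately at the points $-1+2^{1-m}i$ of $[-1,1]$. Exactly $2^{m-2}+1$ of these points lie in $[1/2,1]$. So there are $2^{m-2}+1$ radii at which $y_m$ is alternately at least $1$ and at most $-1$. Since $y_m$ is 1-Lipschitz for the $\ell_\infty$ norm, $L\ge2^{m-1}$. This proves the lower bound.

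For the upper bound, consider for arbitrary $F(x)$ and $J$ the polyhedron

$$\{(s,\tau,\delta):\ -\tau\le F(x)+Js\le\tau,\ \ -\delta\le s_i\le\delta\ \ \forall\,i\}.$$

It contains no line and is defined by $4n$ inequalities, so it has at most $16^n$ vertices. Its image under $(s,\tau,\delta)\mapsto(\delta,\sum\tau_i)$ is the epigraph of the optimal value of (2). Each corner of this epigraph is the image of a vertex, and the corners include $\delta=0$ and $\delta=\|z\|_\infty$. Linear interpolation between such vertices gives a trust-region curve with at most $16^n$ segments. Each segment has length at most $2\|z\|_\infty$. □

**Corollary 6.1.** *For the subproblem (19), let $\tilde s(\delta)$ traverse a polygonal path monotonically, and suppose that $\|\tilde s(\delta)-s(\delta)\|_\infty<\|z\|_\infty/6$ for $3\le\delta\le4$, where $s(\delta)$ solves (2). Then the path has at least $2^{m-2}$ legs.*

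*Proof.* The affine function $y_m$ changes sign at least $2^{m-2}$ times along the path, and it is monotone on each leg. □

**Remark.** The corollary concerns approximation of the step. It does not say that a short polygonal path must give a poor decrease of the model.

## 7. Summary and Concluding Remarks

The convergence theory of El Hallabi and Tapia holds equally for all pairs of norms, but the geometry of the trial steps depends strongly on the trust-region norm. If that norm is 2-uniformly convex, the curve has relative length $O(\sqrt{n\log(2n)/\mu(b)})$ for all residual norms and all nonsingular Jacobians. For $n\ge3$ and small $\mu(b)$, this estimate cannot be improved in either parameter. After one Euclidean unknown is adjoined, no other trust-region norm admits a bound that is independent of the residual norm.

Among the $\ell_q$ trust regions in dimension $n\ge3$, such a bound exists exactly when $1<q\le2$, and its order in $n$ is then $\sqrt n$. The Duff-Nocedal-Reid choice lies outside this range, and its curve can be exponentially long for sparse, well-conditioned systems.

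We have not characterized the norms with $\sup_a\Lambda(a,b)<\infty$ without the additional unknown. Nor have we determined the growth in $n$ of $\Lambda(\ell_2,\ell_q)$ for $2<q<\infty$, or the exact dependence on $q$ in Theorem 3.2 as $q$ decreases to one.

## References

[1] K. BALL, E.A. CARLEN and E.H. LIEB, "Sharp uniform convexity and smoothness inequalities for trace norms", Inventiones Mathematicae 115(1994)463-482.

[2] B. BEACH, R. HILDEBRAND and J. HUCHETTE, "Compact mixed-integer programming formulations in quadratic optimization", arXiv:2011.08823.

[3] J. BOLTE and E. PAUWELS, "Curiosities and counterexamples in smooth convex optimization", arXiv:2001.07999.

[4] L. BUNGERT and M. BURGER, "Solution paths of variational regularization methods for inverse problems", arXiv:1808.01783.

[5] I.S. DUFF, J. NOCEDAL and J.K. REID, "The use of linear programming for the solution of sparse sets of nonlinear equations", SIAM Journal on Scientific and Statistical Computing 8(1987)99-108.

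[6] M. EL HALLABI and R.A. TAPIA, "A global convergence theory for arbitrary norm trust-region methods for nonlinear equations", Technical Report TR93-41, Rice University (Houston, TX, 1993; revised 1995).

[7] K. FAN and A.J. HOFFMAN, "Lower bounds for the rank and location of the eigenvalues of a matrix", National Bureau of Standards Applied Mathematics Series 39(1954)117-130.

[8] B. GÄRTNER, M. JAGGI and C. MARIA, "An exponential lower bound on the complexity of regularization paths", arXiv:0903.4817.

[9] C. GUPTA, S. BALAKRISHNAN and A. RAMDAS, "Path length bounds for gradient descent and flow", arXiv:1908.01089.

[10] J. MAIRAL and B. YU, "Complexity analysis of the Lasso regularization path", arXiv:1205.0079.

[11] S. MAZUR, "Une remarque sur l'homéomorphie des champs fonctionnels", Studia Mathematica 1(1929)83-85.

[12] J.J. MORÉ, "The Levenberg-Marquardt algorithm: implementation and theory", in: Numerical Analysis, G.A. Watson, ed., Lecture Notes in Mathematics 630 (Springer-Verlag, Berlin, 1978) pp. 105-116.

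[13] K.G. MURTY, "Computational complexity of parametric linear programming", Mathematical Programming 19(1980)213-219.

[14] M.J.D. POWELL, "A hybrid method for nonlinear equations", in: Numerical Methods for Nonlinear Algebraic Equations, P. Rabinowitz, ed. (Gordon and Breach, London, 1970) pp. 87-114.

[15] D. YAROTSKY, "Error bounds for approximations with deep ReLU networks", Neural Networks 94(2017)103-114.
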